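# The Minimax Rate of Distributed Stochastic Optimization over Every Time-Varying Directed Network, up to Logarithms in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ agents that minimize a strongly convex average of smooth local costs on $\mathbb R^p$, whose minimizer lies in a known ball. In each round every agent draws one stochastic gradient of bounded variance and sends messages of unlimited size over a directed graph. The graph sequence is fixed in advance but otherwise arbitrary, and no connectivity is assumed. We determine the minimax mean-square error of every agent at every time, up to a polylogarithmic factor and constants that depend on $n$, $p$ and the problem parameters but not on the network. The answer is a scalar recursion that runs along the network. One algorithm attains it without knowing the graphs or the horizon.

The recursion shows that the direction and timing of links determine the exponent of the rate. On a fixed graph that is not strongly connected, an agent that hears from everyone has error $\tilde\Theta(k^{-2/(p+2)})$ after $k$ rounds, rather than $1/k$. On any network, one agent can reach the rate $k^{-1+o(1)}$ only if all agents can.

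**Index Terms.** Stochastic optimization, distributed optimization, minimax rates, time-varying directed graphs.

## I. Introduction

Sensors, vehicles and mobile devices increasingly fit a common model to data that each of them collects separately. Their links are often asymmetric and intermittent. A device may report constantly and receive rarely, or stay out of contact for longer than it has so far been in operation.

Convergence guarantees usually exclude such networks. Nguyen, Nguyen and Nedić [1] prove that stochastic gradient tracking (SAB–TV) approaches a neighborhood of the minimizer when every graph is strongly connected. They remark that connectivity over windows of rounds is enough. This raises a more basic question: under their smoothness and oracle assumptions, what accuracy does a given sequence of directed graphs permit?

Much is known when the windows are bounded. Stochastic gradient-push converges on time-varying digraphs [2], and a robust variant matches the centralized asymptotic error [3]. Stochastic Push-Pull has linear speedup on fixed digraphs [4] but can lose it on periodic ones [5]. Exact convergence is possible without knowledge of out-degrees [6]. Unbounded random windows have been treated for push-sum averaging [7]. The lower bounds for heterogeneous costs in [8], [9] use a dimension that grows with the number of communication rounds. Dependency graphs between oracle calls are studied in [10] for a common objective.

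The closest work to ours is that of Duchi, Ruan and Yun [11]. They study a single learner that must submit its queries in a few non-adaptive batches, and they find rates governed by powers of $p/(p+2)$. The exponent $2/(p+2)$ is the classical one for pointwise estimation of a Lipschitz function [12]. Multiresolution estimates of gradients also appear in one-shot distributed learning [13]. In our problem, agents may adapt after every query and there are no common batches. Any loss must therefore come from the network, and it differs between agents.

**Contribution.** Let $\tau_{ij}(k)$ be the last round whose sample at agent $j$ can reach agent $i$ by round $k$. For smooth local costs with a strongly convex average, bounded-variance noise and unlimited messages, we prove that the minimax mean-square error of agent $i$ is $\varepsilon_i(k)^2$, where

$$
\varepsilon_i(k)=\max_{j}\Big(1+\sum_{s=0}^{\tau_{ij}(k)-1}\varepsilon_j(s)^{-p}\Big)^{-1/(p+2)} .
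$$

This holds up to network-independent constants and, in the lower bound only, a power of $\log(n/\varepsilon_i(k))$ (Theorem 1). Thus the value of a sample depends on how well its owner could locate the minimizer when drawing it.

The lower bound uses random costs with independent structure at every location and scale, so that an agent cannot find the minimizer by exploring its own cost. We then evaluate the recursion for growing delays, fixed digraphs and intermittent communication. In the last case, under a bound on heterogeneity, we also obtain the dependence on $n$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball. The in-neighbors of agent $i$ in round $k$ form the set $\mathcal N^{\rm in}_{ik}$, which contains $i$. We put $a=p/(p+2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n,p,\mu,L,\sigma$ and may change from line to line. The symbol $\tilde\Theta$ hides constants and a power of a logarithm.

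## II. A Multiscale Sampling Method

### A. Problem Formulation

The $n\ge2$ agents seek the minimizer $x^*$ of

$$
f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad x\in\mathbb R^p .
$$

**Assumption 1.** Each $f_j$ has an $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex with $0<\mu<L$, and $\|x^*\|\le1$.

The last condition is a choice of units once a bound on $x^*$ is known.

**Assumption 2.** A query of agent $j$ at $z$ returns $g_j(z,\xi)$, where $\xi$ is a fresh independent draw from that agent's distribution. For some $\sigma>0$,

$$
\mathbb E\,g_j(z,\xi)=\nabla f_j(z),\qquad \mathbb E\|g_j(z,\xi)-\nabla f_j(z)\|^2\le\sigma^2 .
$$

Let $\mathbb G_1,\mathbb G_2,\dots$ be any deterministic sequence of directed graphs on $[n]$ with self-loops. In round $k$, agent $i$ queries a point $z_k^i$, exchanges arbitrary messages along $\mathbb G_k$, and outputs an estimate $x_k^i$.

Label the sample of agent $j$ in round $t$ by $(j,t)$. The samples that can influence agent $i$ form its causal past [14], given by $H_i(0)=\emptyset$ and

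$$
H_i(k)=\bigcup_{l\in\mathcal N^{\rm in}_{ik}}\big(H_l(k-1)\cup\{(l,k)\}\big).
$$

By induction,

$$
(j,t)\in H_i(k)\ \Longrightarrow\ H_j(t-1)\subseteq H_i(k). \tag{1}
$$

Hence $H_i(k)=\{(j,t):1\le t\le\tau_{ij}(k)\}$ for integers $\tau_{ij}(k)\ge0$. These are nondecreasing in $k$, and $\tau_{ii}(k)=k$.

An *algorithm* chooses $x_k^i$ and $z_{k+1}^i$ as measurable functions of a shared random seed and the answers indexed by $H_i(k)$. These functions may depend on the whole graph sequence. The minimax risk is

$$
\mathcal R_i(k)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\|x_k^i-x^*\|^2 ,
$$

where the supremum is over costs and oracles satisfying Assumptions 1 and 2.

Define deterministic quantities recursively by

$$
D_j(t)=1+\sum_{s=0}^{t-1}\varepsilon_j(s)^{-p},\qquad
\varepsilon_i(k)=\max_{j\in[n]}D_j(\tau_{ij}(k))^{-1/(p+2)} . \tag{2}
$$

To interpret them, note that an agent that knows $x^*$ to accuracy $\varepsilon$ can place a query with density $\varepsilon^{-p}$ near $x^*$. Its accumulated density is $D_j$. A ball of radius $h$ then holds about $D_jh^p$ queries, while $h^{-2}$ are needed to estimate a gradient to accuracy $h$.

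We have $\varepsilon_i(0)=1$, and $\varepsilon_i$ is nonincreasing. Moreover,

$$
\varepsilon_j(t)\ge D_j(t)^{-1/(p+2)},\qquad 1+t\le D_j(t)\le(1+t)^{(p+2)/2}. \tag{3}
$$

The last bound follows by induction from $D_j(t+1)\le D_j(t)+D_j(t)^a$. Monotonicity also gives

$$
D_j(t)\le 2t\,\varepsilon_j(t-1)^{-p}\qquad(t\ge1). \tag{4}
$$

### B. The Algorithm

Agents query from a heavy-tailed distribution around their current estimate, which lets them recover when that estimate is poor. They form estimates by testing at several scales. The test uses the median-of-means device [15], and the data-driven choice of scale is in the spirit of Lepski's method [16].

Put $\theta=\mu/(8\sqrt p\,L)$ and $q=2p+5$. For each $r>0$, fix a maximal $\theta r$-separated subset $\mathcal X_r$ of $B(0,1)$. Given $\varepsilon\le1$, the *levels* are the numbers $r=2^m\varepsilon<2$ with $m=0,1,\dots$. Set $N_r=\lceil1/(r\varepsilon)\rceil$.

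A point $x\in\mathcal X_r$ is *tested* at level $r$ if the available samples include at least $qN_r$ queries in $B(x,\theta r)$ from every agent. For a tested point, define $G_r(x)$ as follows:

1. Split the earliest $qN_r$ such queries of each agent into $q$ consecutive blocks of size $N_r$.
2. Average the answers in each block, and take the coordinatewise median of each agent's $q$ averages.
3. Let $G_r(x)$ be the mean of the $n$ medians.

A tested point is *accepted* if $\|G_r(x)\|\le\mu r/2$.

> **Algorithm 1.** Every agent $i$ starts with $x_0^i=0$. In round $k=1,2,\dots$ it does the following:
>
> 1. It queries $z_k^i=x_{k-1}^i+\varepsilon_i(k-1)U$, where $U$ is a fresh draw from the density proportional to $(1+\|u\|)^{-p-1/2}$.
> 2. It records the label $(i,k)$, the query, the answer and $D_i(k)$.
> 3. It sends all its records to its out-neighbors, merges those received, and computes $\varepsilon=\varepsilon_i(k)$ from (2).
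> 4. If $\varepsilon_i(k)=\varepsilon_i(k-1)$, it keeps its estimate. Otherwise it sets $x_k^i$ to an accepted point of the smallest possible level, or to $0$ if no point is accepted.

The algorithm uses $n,p,\mu,L$ and agent labels. It does not use the horizon, out-degrees or advance knowledge of the graphs.

## III. Convergence Analysis

We prove three propositions. The first two concern Algorithm 1, and the third concerns all algorithms.

Fix an instance. For $\lambda\in\{1,2,4,\dots\}$, define for Algorithm 1

$$
\Phi_k(\lambda)=\max_{j\in[n],\ t\le k}\mathbb P\big(\|x_t^j-x^*\|>\lambda\varepsilon_j(t)\big).
$$

In Propositions 1 and 2, agent $i$ recomputes its estimate in round $k$. We write $\varepsilon=\varepsilon_i(k)$, take a power of two $\lambda\ge4$ with $r=\lambda\varepsilon<2$, and fix $x^\circ\in\mathcal X_r$ with $\|x^\circ-x^*\|\le\theta r$.

**Proposition 1.** *We have* $\mathbb P\big(\|x_k^i-x^*\|>r,\ x^\circ\text{ is tested at level }r\big)\le C\lambda^{-3}$.

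*Proof.* Fix a level $r'$, a point $x\in\mathcal X_{r'}$ and $u>0$. Membership of a query in a block is decided before its answer is drawn, and the blocks of one agent follow each other in time. Conditionally on the history up to the end of the previous block, the sum of the oracle errors in a block, complete or not, therefore has second moment at most $N_{r'}\sigma^2$.

Call a block bad if this sum has norm greater than $N_{r'}u/\sqrt p$. This has conditional probability at most $p\sigma^2r'\varepsilon/u^2$. By successive conditioning, the probability that some agent has at least $p+3$ bad blocks is at most $n2^q(p\sigma^2r'\varepsilon/u^2)^{p+3}$.

Suppose this does not happen and $x$ is tested. Then a majority of the block averages of each agent $j$ lie within $L\theta r'+u/\sqrt p$ of $\nabla f_j(x)$. Their coordinatewise median lies within $\sqrt p$ times that distance. Hence

$$
\mathbb P\Big(x\text{ is tested at level }r',\ \|G_{r'}(x)-\nabla f(x)\|>\tfrac{\mu r'}8+u\Big)\le C\Big(\frac{r'\varepsilon}{u^2}\Big)^{p+3}. \tag{5}
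$$

Since $\|\nabla f(x^\circ)\|\le\mu r/8$, inequality (5) with $u=\mu r/4$ shows that $x^\circ$ is tested but not accepted with probability at most $C\lambda^{-3}$.

Now let $r'\le r$ and $x\in\mathcal X_{r'}$ with $d=\|x-x^*\|>r$. Strong convexity gives $\|\nabla f(x)\|\ge\mu d$, so acceptance of $x$ implies the event in (5) with $u=\mu d/4$. At most $C(2^mr/r')^p$ points of $\mathcal X_{r'}$ have $2^mr<d\le2^{m+1}r$. The probability that some point farther than $r$ from $x^*$ is accepted at a level $r'\le r$ is thus at most

$$
\sum_{r'\le r}\sum_{m\ge0}C\Big(\frac{2^mr}{r'}\Big)^p\Big(\frac{r'\varepsilon}{4^mr^2}\Big)^{p+3}
=C\lambda^{-p-3}\sum_{r'\le r}\Big(\frac{r'}r\Big)^3\sum_{m\ge0}2^{-m(p+6)}\le C\lambda^{-3}.
$$

If $x^\circ$ is accepted and no such distant point is, the output lies within $r$ of $x^*$. ∎

**Proposition 2.** *Let $\kappa$ be the least power of two with $\kappa^3\ge4n$. There is a constant $\lambda_0\ge4$ such that, for $\lambda\ge\lambda_0$,*

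$$
\mathbb P(x^\circ\text{ is not tested at level }r)\le ne^{-\lambda/4}+2n\,\Phi_{k-1}(\kappa\lambda).
$$

*Proof.* Fix an agent $j$, and let $T$ be the first time with $D_j(T)\ge\varepsilon^{-(p+2)}$. By (2), $T\le\tau_{ij}(k)$. Give round $t\le T$ the weight $w_t=\varepsilon_j(t-1)^{-p}$. Since $\varepsilon<1/2$, the total weight satisfies

$$
W=D_j(T)-1\ge\tfrac12\varepsilon^{-(p+2)}.
$$

By (3) and the choice of $T$, we also have $\varepsilon_j(t-1)>\varepsilon$ for all $t\le T$.

Call round $t$ centered if $\|x_{t-1}^j-x^*\|\le\kappa\lambda\varepsilon_j(t-1)$. By Markov's inequality, the centered rounds carry weight at least $W/2$, except with probability $2\Phi_{k-1}(\kappa\lambda)$.

Let $I_t$ indicate the event $z_t^j\in B(x^\circ,\theta r)$, and let $\pi_t$ be its probability given the earlier rounds. In a centered round this ball lies within $(\kappa+1)\lambda\varepsilon_j(t-1)$ of $x_{t-1}^j$. The form of the query density then gives $\pi_t\ge c\,r^pw_t\lambda^{-p-1/2}$. If the centered rounds carry weight at least $W/2$, it follows that

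$$
\sum_{t\le T}\pi_t\ge c\,\lambda^{-1/2}\varepsilon^{-2}.
$$

Because $1/(r\varepsilon)=\lambda/r^2\ge\lambda/4\ge1$, we have $\lambda/4\le N_r\le2\lambda^{-1}\varepsilon^{-2}$. So the last sum is at least $4qN_r$ once $\lambda\ge\lambda_0$.

The conditional mean of $e^{-I_t}$ is at most $e^{-\pi_t/2}$. Hence $\exp\sum_{t\le T}(\pi_t/2-I_t)$ has mean at most one, and

$$
\mathbb P\Big(\sum_{t\le T}I_t<qN_r,\ \sum_{t\le T}\pi_t\ge4qN_r\Big)\le e^{-qN_r}\le e^{-\lambda/4}.
$$

A union bound over $j$ completes the proof. ∎

We next construct the hard instances. Throughout the lower bound, the constants $c,C$ do not depend on $n$.

Fix an integer $M\ge\max\{1,\log n\}$ and the scales $\mathcal S=\{2^{-m}:0\le m\le M\}$. For $h\in\mathcal S$, let $\mathcal C_h$ be a maximal $h$-separated subset of $B(0,2)$. Fix a smooth function $\chi$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. For an array $\gamma$ of vectors $\gamma_{jhb}\in\mathbb R^p$, set

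$$
\psi_j^\gamma(x)=\delta\sum_{h\in\mathcal S}\sum_{b\in\mathcal C_h}h\,\langle\gamma_{jhb},x-b\rangle\,\chi\Big(\frac{x-b}h\Big),
\qquad f_j(x)=\frac{\mu+L}4\|x\|^2+\psi_j^\gamma(x). \tag{6}
$$

Draw the $\gamma_{jhb}$ independently from $N(0,I)$. The oracle adds independent $N(0,\sigma^2I/p)$ noise to the gradient.

There are at most $Cn2^{pM}$ coefficients. For a suitable $C$, the event $\mathcal E$ that all of them have norm at most $C\sqrt M$ thus has probability at least $3/4$.

A single term of $\psi_j^\gamma$ has gradient norm at most $C\delta h\|\gamma_{jhb}\|$ and Hessian norm at most $C\delta\|\gamma_{jhb}\|$. At each scale, a point lies in the supports of at most $5^p$ terms. We can therefore choose $\delta=cM^{-3/2}\le1$ so that, on $\mathcal E$,

$$
\|\nabla\psi_j^\gamma\|\le\mu,\qquad \|\nabla^2\psi_j^\gamma\|\le\frac{L-\mu}2\qquad\text{everywhere}. \tag{7}
$$

On $\mathcal E$, every $f_j$ is then $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\|x^*\|\le2\mu/(\mu+L)\le1$. We do not condition the prior on $\mathcal E$, since the run of an algorithm is defined for every $\gamma$.

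On $\mathcal E$, define

$$
S_j(t,h)=\#\{s\le t:\|z_s^j-x^*\|\le4h\}.
$$

Say that agent $j$ is *$h$-blind after round $t$* if $S_l(\tau_{jl}(t),h)\le h^{-2}$ for some agent $l$. It is then also $h$-blind after every earlier round.

**Proposition 3.** *There is $\Gamma$ with $1\le\Gamma\le CnM^{3/2}$ such that the following holds for every algorithm. Let $y$ be a function of the seed and the answers indexed by $H_j(t)$. Then, for $h\in\mathcal S$ and $u>0$,*

$$
\mathbb P\big(\mathcal E,\ j\text{ is $h$-blind after round }t,\ \|y-x^*\|\le u\big)\le(\Gamma u/h)^p .
$$

*Proof.* The claim is trivial for $u>h$, so let $u\le h$. Let $\mathcal F$ be generated by the seed and the answers indexed by $H_j(t)$. By (1), each query in $H_j(t)$ is determined by the seed and earlier answers in $H_j(t)$. The likelihood of these answers is therefore a product of Gaussian densities whose means are affine in $\gamma$. So, given $\mathcal F$, the array $\gamma$ is Gaussian, with a precision matrix $Q$ satisfying

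$$
v^{\mathsf T}Qv=\|v\|^2+\frac p{\sigma^2}\sum_{(l,s)\in H_j(t)}\|\nabla\psi_l^v(z_s^l)\|^2 .
$$

Let $\mathcal A\in\mathcal F$ be the event that $\|y\|\le2$ and some agent $l$ has at most $h^{-2}$ queries of $H_j(t)$ in $B(y,3h)$. The event in the proposition implies both $\mathcal A$ and $\|\nabla f(y)\|\le Lu$.

On $\mathcal A$, pick such an agent $l$ and a point $b\in\mathcal C_h$ with $\|y-b\|\le h$. For a unit vector $e$, let $v$ have $v_{lhb}=e$ and all other entries zero. Then $\nabla\psi_l^v$ vanishes outside $B(y,3h)$, is bounded by $C\delta h$, and equals $\delta he$ at $y$. In particular, $v^{\mathsf T}Qv\le C$.

Write $\langle e,\nabla f(y)\rangle$ as an $\mathcal F$-measurable term plus $\ell^{\mathsf T}\gamma$. Then $\ell^{\mathsf T}v=\delta h/n$, and Cauchy–Schwarz gives

$$
\operatorname{Var}\big(\langle e,\nabla f(y)\rangle\mid\mathcal F\big)=\ell^{\mathsf T}Q^{-1}\ell\ge\frac{(\ell^{\mathsf T}v)^2}{v^{\mathsf T}Qv}\ge c\Big(\frac{\delta h}n\Big)^2 .
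$$

This holds for every unit vector $e$. On $\mathcal A$, the conditional Gaussian density of $\nabla f(y)$ is therefore at most $(Cn/(\delta h))^p$. Integrating over $B(0,Lu)$ proves the claim with $\Gamma=Cn/\delta$. ∎

### A. Composite Relations

The propositions yield two bounds that hold uniformly in time.

*Upper relation.* For Algorithm 1 there is a constant $A_0$ such that

$$
\Phi_k(\lambda)\le A_0\lambda^{-3}\qquad\text{for all }k\ge0,\ \lambda\in\{1,2,4,\dots\}. \tag{8}
$$

We use induction on $k$, starting from $\Phi_0=0$. The bound is trivial for $\lambda<\lambda_0$ if $A_0\ge\lambda_0^3$. An agent that keeps its estimate inherits the bound. If $\lambda\varepsilon_i(k)\ge2$, the probability is zero, because $x_k^i$ and $x^*$ lie in the unit ball.

In the remaining case, Propositions 1 and 2 bound the probability by

$$
C_1\lambda^{-3}+2nA_0(\kappa\lambda)^{-3}\le(C_1+A_0/2)\lambda^{-3}
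$$

for a constant $C_1$. Taking $A_0=\max\{\lambda_0^3,2C_1\}$ closes the induction.

*Lower relation.* Put $w=\sqrt{2M+2}$ and $A=2(8\Gamma w)^p$, so that $A\le Cn^pM^{2p}$. For every algorithm run on (6),

$$
\mathbb P\big(\mathcal E,\ S_j(t,h)>h^{-2}\big)\le A\,h^2D_j(t)^{2/(p+2)}\qquad\text{for all }j,\ t\ge0,\ h\in\mathcal S. \tag{9}
$$

We use induction on $t$. The case $t=0$ is trivial. Write $\rho=D_j(t)^{-1/(p+2)}$ and $\lambda=h/\rho$, so that the right side of (9) is $A\lambda^2$. We may assume $\lambda<1$.

For $1\le s\le t$, let $r_s$ be the largest integer power of two not exceeding $\lambda\varepsilon_j(s-1)/w$. Let $J=\{s:r_s\ge h\}$, and note that $r_s\in\mathcal S$ for $s\in J$. Let $\mathcal B$ be the event that $\mathcal E$ holds and $j$ is $r_s$-blind after round $s-1$ for every $s\in J$.

By the monotonicity of blindness, it suffices to check the last $s$ with each value of $r_s$. There are at most $M+1$ such rounds. For each of them, choose $l$ attaining the maximum that defines $\varepsilon_j(s-1)$. Since $\tau_{jl}(s-1)<t$, the induction hypothesis gives

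$$
\mathbb P\big(\mathcal E,\ S_l(\tau_{jl}(s-1),r_s)>r_s^{-2}\big)\le\frac{Ar_s^2}{\varepsilon_j(s-1)^2}\le\frac{A\lambda^2}{w^2}.
$$

Consequently $\mathbb P(\mathcal E\setminus\mathcal B)\le A\lambda^2/2$.

For $s\in J$, Proposition 3 with $y=z_s^j$ gives

$$
\mathbb P\big(\mathcal B,\ \|z_s^j-x^*\|\le4h\big)\le(4\Gamma h/r_s)^p .
$$

For $s\notin J$ the same bound holds, because its right side exceeds one. Using $r_s>\lambda\varepsilon_j(s-1)/(2w)$ and (2), we obtain

$$
\mathbb E\big[S_j(t,h)\mathbf 1_{\mathcal B}\big]\le(8\Gamma w\rho)^p\sum_{s=1}^t\varepsilon_j(s-1)^{-p}\le\frac A2\,\rho^{-2}.
$$

Markov's inequality gives $\mathbb P(\mathcal B,\ S_j(t,h)>h^{-2})\le A\lambda^2/2$. Adding the two probabilities proves (9).

### B. Convergence Theorem

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $n\ge2$ and messages of unlimited size. There are positive constants $c=c(p,\mu,L,\sigma)$ and $C=C(n,p,\mu,L,\sigma)$ such that, for every deterministic sequence of directed graphs with self-loops, every agent $i$ and every $k\ge0$,*

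$$
\frac{c\,\varepsilon_i(k)^2}{n^{p+2}\,\log^{2p+3}\!\big(n/\varepsilon_i(k)\big)}\ \le\ \mathcal R_i(k)\ \le\ C\,\varepsilon_i(k)^2 .
$$

*Algorithm 1 attains the upper bound for all graph sequences, agents and times simultaneously. The lower bound holds even when every $f_j$ is $\mu$-strongly convex, $\|\nabla f_j(0)\|\le\mu$, and the noise is Gaussian.*

*Proof.* Write $\varepsilon=\varepsilon_i(k)$. By (8), Algorithm 1 satisfies

$$
\mathbb E\|x_k^i-x^*\|^2\le\varepsilon^2\Big(1+\sum_{m\ge0}4^{m+1}\Phi_k(2^m)\Big)\le(1+8A_0)\,\varepsilon^2 .
$$

For the lower bound, take $M=\lceil C_0\log(n/\varepsilon)\rceil$. Since $\sqrt A\le Cn^{p/2}M^p$ and $n/\varepsilon\ge2$, a large enough $C_0=C_0(p,\mu,L,\sigma)$ ensures $2^{-M}\le\varepsilon/(4\sqrt A)$. There is then $h\in\mathcal S$ with

$$
\frac{\varepsilon}{4\sqrt A}<h\le\frac{\varepsilon}{2\sqrt A}.
$$

Apply (9) to an agent $j$ attaining the maximum in (2), at time $\tau_{ij}(k)$. The probability that $\mathcal E$ holds and $i$ is not $h$-blind after round $k$ is at most $Ah^2/\varepsilon^2\le1/4$. Proposition 3 with $y=x_k^i$ and $u=h/(4\Gamma)$ now yields

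$$
\mathbb P\big(\mathcal E,\ \|x_k^i-x^*\|>u\big)\ge\tfrac34-\tfrac14-\tfrac14=\tfrac14 .
$$

All instances in $\mathcal E$ are admissible, and by (7) they have the stated extra properties. The worst-case risk of any algorithm is thus at least

$$
\frac{u^2}4\ge\frac{c\,\varepsilon^2}{A\Gamma^2}\ge\frac{c\,\varepsilon^2}{n^{p+2}M^{2p+3}} .\qquad∎
$$

**Remark 1.** The constants are not sharp in $n$, $p$ or $L/\mu$, and they deteriorate at least exponentially in $p$. Algorithm 1 is meant to establish what is attainable, and its messages grow with time. With bounded connectivity windows, methods such as [3] are cheaper and have better constants.

## IV. Results for Specific Networks

We now evaluate (2), keeping the setting of Theorem 1. By (3), the logarithm in that theorem is $O(\log k)$ for fixed $n$.

**Corollary 1 (arbitrary networks).**

*(a) $\mathcal R_i(k)\to0$ if and only if $\tau_{ij}(k)\to\infty$ for every $j$.*

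*(b) If $\mathcal R_i(k)\le k^{-1+o(1)}$ for one agent $i$, then the same holds for every agent.*

*Proof.* Part (a) follows from (3) and Theorem 1. In (b), the lower bound gives $\varepsilon_i(k)\le k^{-1/2+o(1)}$. For every $j$, (2) and (4) give

$$
\varepsilon_i(k)^{-(p+2)}\le D_j(k)\le2k\,\varepsilon_j(k)^{-p}.
$$

Hence $\varepsilon_j(k)\le k^{-1/2+o(1)}$, and the upper bound applies. ∎

An agent that receives too little therefore slows down all the others, even if it delivers every sample immediately.

**Corollary 2 (growing delays).** *Let $\beta\ge1$ and $c_0>0$. Suppose $\tau_{ij}(k)\ge c_0k^{1/\beta}$ for all $i,j$ and all large $k$. Then, as $k\to\infty$,*

$$
\mathcal R_i(k)=O\big(k^{-2/((p+2)\beta-p)}\big).
$$

*For every $\beta>1$, some network satisfying the hypothesis with $c_0=1$ attains this bound, up to logarithms, for infinitely many $k$.*

*Proof.* Let $\eta=1/((p+2)\beta-p)$, so that $1+\eta p=\eta(p+2)\beta$. Suppose $\varepsilon_j(s)\le E(s+1)^{-\eta}$ for all $j$ and all $s<k$. For large $k$, (2) gives

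$$
D_j(\tau_{ij}(k))\ge c'E^{-p}(k+1)^{\eta(p+2)},
$$

with $c'>0$ independent of $E$ and $k$. Thus $\varepsilon_i(k)\le C'E^a(k+1)^{-\eta}$. Since $a<1$, a large $E$ both closes the induction and covers the initial rounds.

For sharpness, let $t_1=2$ and $t_{m+1}=\lceil t_m^\beta\rceil$. Use the complete graph in the rounds $t_m$ and only self-loops otherwise. All agents share one function $D$, and $\varepsilon_i(k)=D(t_m)^{-1/(p+2)}$ for $t_m\le k<t_{m+1}$.

By (4), $D(t_{m+1})\le2t_{m+1}D(t_m)^a$. Induction gives $D(t_m)=O(t_m^{\beta/(\beta-a)})$. At $k=t_{m+1}-1$ this yields $\varepsilon_i(k)=\Omega(k^{-\eta})$. ∎

Counting only the samples received would suggest the rate $k^{-1/\beta}$. For $\beta>1$ the true exponent is strictly smaller, and it tends to zero as $p$ grows.

**Corollary 3 (fixed digraphs).** *Suppose $\mathbb G_k=\mathbb G$ for all $k$. Then*

$$
\mathcal R_i(k)=
\begin{cases}
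\tilde\Theta(1/k) & \text{if $\mathbb G$ is strongly connected,}\\
\tilde\Theta\big(k^{-2/(p+2)}\big) & \text{if it is not, but every agent has a path to $i$,}\\
\Theta(1) & \text{otherwise.}
\end{cases}
$$

*Proof.* If $j$ has a path to $i$, then $\tau_{ij}(k)\ge k-n$. Otherwise $\tau_{ij}(k)=0$, which gives the third case. The first case follows from Corollary 2 with $\beta=1$ and from (3).

In the second case, some agent $j$ never hears from some other agent. Then $\varepsilon_j\equiv1$ and $D_j(t)=1+t$. Together with (3), this gives $\varepsilon_i(k)=\Theta(k^{-1/(p+2)})$. ∎

**Corollary 4 (intermittent communication).** *Let $n$ be even, $R\ge1$ and $K\ge12\log(nK)$. Let the graph be complete in rounds $K,2K,\dots,RK$ and have only self-loops otherwise. Restrict the costs further by $\|\nabla f_j(0)\|\le L$. Then the minimax risk after round $RK$ is*

$$
\tilde\Theta\Big((nK)^{-(1-a^R)}\Big),
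$$

*where the constants depend only on $p,\mu,L,\sigma,R$ and the logarithm is $\log(nK)$.*

*Proof.* First consider two agents that exchange messages every $T$ rounds. Their $\varepsilon_j$ is constant between exchanges. By (2) and (4),

$$
T\,D((m-1)T)^a\le D(mT)\le2mT\,D((m-1)T)^a .
$$

Hence $D(RT)=\Theta(T^{1+a+\dots+a^{R-1}})$ and $\varepsilon_j(RT)^2=\Theta(T^{-(1-a^R)})$.

For the lower bound, give one cost to half of the $n$ agents and a second cost to the other half. Two agents with $T=nK/2$ can simulate any algorithm for this instance. Theorem 1 for two agents applies, and its hard instances satisfy the extra restriction.

For the upper bound, simulate Algorithm 1 for two virtual agents that both have cost $f$, with $T=\lfloor nK/4\rfloor$. Their estimates do not change between exchanges, so all queries of a period can be drawn at its start. Use the shared seed to assign each query to an independent, uniformly random real agent.

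The resulting oracle is unbiased for $\nabla f$ and has variance at most $\sigma^2+9L^2$ on $B(0,2)$. Algorithm 1 never uses answers outside that ball, so Theorem 1 applies.

In one period, a real agent receives a binomial number of queries with mean at most $K/2$. By Chernoff's bound this number exceeds $K$ with probability at most $e^{-K/6}$. If that ever happens, output $0$. This adds at most $nRe^{-K/6}\le R/(nK)$ to the risk. ∎

Exponents of this form occur for the batched learner of [11]. Corollary 4 shows that, for this class of heterogeneous costs, arbitrary adaptive local steps cannot improve the exponent. With a fixed number of exchanges, the speedup is $n^{1-a^R}$ rather than $n$, up to logarithms.

## V. Conclusions

For smooth costs with a strongly convex average, fixed dimension and unlimited messages, the recursion (2) gives the minimax error on every time-varying directed network, up to logarithms and network-independent constants. The rate depends both on which samples reach an agent and on what their owners knew when drawing them. We have not determined whether the logarithmic gap can be closed, the sharp dependence on $n$ for general networks, or the rate under a limit on message size.

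## References

[1] D. T. A. Nguyen, D. T. Nguyen and A. Nedić, "Distributed stochastic optimization with gradient tracking over time-varying directed networks," arXiv:2305.00629.

[2] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," *IEEE Trans. Automatic Control*, 2016.

[3] A. Spiridonoff, A. Olshevsky and I. Ch. Paschalidis, "Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions," arXiv:1811.03982.

[4] L. Liang, G. Luo and K. Yuan, "On the linear speedup of the Push-Pull method for decentralized optimization over digraphs," arXiv:2506.18075.

[5] F. Wang, Y. He, S. Alghunaim and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422.

[6] L. Liang, Y. Song and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

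[7] P. Rezaienia, B. Gharesifard, T. Linder and B. Touri, "Push-sum on random graphs," arXiv:1708.00915.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[9] B. Woodworth, K. K. Patel and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[10] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[11] J. Duchi, F. Ruan and C. Yun, "Minimax bounds on stochastic batched convex optimization," *COLT*, 2018.

[12] C. J. Stone, "Optimal rates of convergence for nonparametric estimators," *Annals of Statistics*, 1980.

[13] S. Salehkaleybar, A. Sharifnassab and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *JMLR*, 2021.

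[14] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Communications of the ACM*, 1978.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 1990.
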